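# The Value of Look-Ahead in Importance Sampling for SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive importance sampling methods for stochastic gradient descent usually imitate the greedy distribution, which minimizes the second moment of the current gradient estimator. El Hanchi, Stephens and Maddison (2022) proposed looking for strategies that also account for later iterations. We determine, up to constants, how much such strategies can gain for smooth convex components with a strongly convex average and a constant step size. Let $\eta$ be the step size times the average smoothness constant. For $\eta\le1$, the largest fraction of the cumulative second moment that an unbiased sampler can save over greedy sampling, across all problems and horizons, is $\Theta(\eta^{2/3})$. Greedy sampling is within a bounded factor of optimal for each $\eta<2$, and can lose an unbounded factor for each $\eta>2$. Finally, when every sampler tunes its own constant step size, the largest high-accuracy speedup over greedy sampling on $n$ convex quadratics with a common minimizer is $\Theta(n)$.

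## 1. Introduction

When stochastic gradient descent (SGD) is applied to a finite sum, the index can be drawn from a non-uniform distribution, provided that the gradient is reweighted to stay unbiased. At a given iterate, the variance is smallest when the probabilities are proportional to the gradient norms (Zhao & Zhang, 2015). Practical methods try to approximate this greedy distribution. Stochastic reweighted gradient descent (SRG) and its extension SRG+ (El Hanchi et al., 2022) do so with a table of past gradient norms, and come with non-asymptotic guarantees.

The choice of distribution also affects where the iterates go, and therefore which gradients must be estimated later. El Hanchi et al. (2022) end their paper by suggesting that non-greedy strategies could exploit this. Regret bounds for importance sampling do not measure this effect, because they evaluate the competing distributions at the learner's own iterates.

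In this work, we compare greedy sampling with arbitrary unbiased samplers, each of which generates its own trajectory and may know the entire problem. Let $\alpha$ be a constant step size and $\overline L$ the average smoothness constant. In the smooth and strongly convex case with $\alpha\overline L\le1$, we prove that no sampler saves more than a fraction $O((\alpha\overline L)^{2/3})$ of the cumulative second moment. We construct high-dimensional problems on which a saving of this order is achieved, both over greedy sampling and over exactly initialized SRG. We also show that $\alpha=2/\overline L$ is the threshold beyond which the loss of greedy sampling can be unbounded.

These results leave one route to a large improvement, which is to make larger step sizes usable. We show that on quadratics with a common minimizer, a non-greedy sampler can in this way divide the condition number term of SRG+ by a factor of order $n$, and by no more. This happens on problems where neither exact greedy sampling nor any fixed distribution improves that term by more than a constant.

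## 2. Preliminaries

We minimize $F=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Each $f_i$ is convex and $L_i$-smooth, and $F$ is $\mu$-strongly convex with minimizer $x^*$. We write $\overline L=\frac1n\sum_iL_i$ and $\overline\kappa=\overline L/\mu$, and $\|\cdot\|$ is the Euclidean norm. The iteration is:

$$x_{k+1}=x_k-\alpha\,\frac{\nabla f_{i_k}(x_k)}{np_k^{i_k}},\qquad i_k\sim p_k. \tag{1}$$

A *sampler* $\pi$ chooses $p_k$ as a function of the problem, the step size, the horizon, the initial point, the past indices, and possibly an independent random seed. We only require that $p_k$ be *admissible* at $x_k$, meaning that $p_k^i>0$ whenever $\nabla f_i(x_k)\ne0$. The estimator in (1) is then unbiased, with conditional second moment $\sigma^2(x_k,p_k)$, where:

$$\sigma^2(x,p)=\frac1{n^2}\sum_{i:\,p^i>0}\frac{\|\nabla f_i(x)\|^2}{p^i}.$$

Let $S(x)=\frac1n\sum_i\|\nabla f_i(x)\|$. By the Cauchy–Schwarz inequality, $\sigma^2(x,p)\ge S(x)^2$, with equality at:

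$$q^i(x)=\frac{\|\nabla f_i(x)\|}{nS(x)}.$$

We take $q(x)$ to be uniform if $S(x)=0$. The *greedy sampler* $\mathsf G$ uses $p_k=q(x_k)$.

Like El Hanchi et al. (2022), we work with the uncentered quantity $\sigma^2$. The cost of a sampler over $T$ iterations is:

$$V_T(\pi)=\sum_{k<T}\mathbb E\,\sigma^2(x_k,p_k).$$

This cost determines a measure of optimization error. Expanding the square in (1) and summing over $k$ gives:

$$\mathcal E_T(\pi):=\mathbb E\|x_T-x^*\|^2+2\alpha\sum_{k<T}\mathbb E\langle\nabla F(x_k),x_k-x^*\rangle=\|x_0-x^*\|^2+\alpha^2V_T(\pi). \tag{2}$$

We define the *value of look-ahead* as:

$$\Gamma(\eta)=\sup\left\{1-\frac{V_T(\pi)}{V_T(\mathsf G)}\right\}.$$

The supremum is over all $n$ and $d$, all problems and step sizes with $\alpha\overline L\le\eta$, all $x_0$ and $T$ with $V_T(\mathsf G)>0$, and all samplers $\pi$.

## 3. Construction

In this section, we build a problem on which it pays to deviate from greedy sampling. We first describe the idea informally.

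Suppose that every draw creates a new nonzero coordinate, and that the coordinates are of two types. Favoring one type by a relative amount $\beta$ increases the second moment by about $\beta^2$. It also changes a fraction $\beta$ of the support of the iterate, which is a relative displacement of order $\sqrt\beta$. Smooth convex components can respond to this displacement by shrinking their gradients by order $\sqrt{\eta\beta}$. The net saving $\sqrt{\eta\beta}-\beta^2$ is largest when $\beta$ is of order $\eta^{1/3}$.

Fix $\eta\in(0,1]$, an integer $T\ge1/\eta$, and an even dimension $d$. Set $\alpha=\eta$ and $\lambda=1/(4\eta T)\le1/4$. Give half of the coordinates the type $\tau_j=1$, and the others the type $\tau_j=-1$. Let $\mathcal X$ be the set of vectors whose nonzero entries all have absolute value at least $\eta/4$. For $x\in\mathcal X$, define:

$$\phi(x)=\sum_{j\in\operatorname{supp}(x)}\tau_j,\qquad \psi(x)=\Psi\!\left(\frac{\phi(x)}T\right),\qquad \Psi(t)=\frac{\sqrt\eta}{16}\sqrt{\min\{t_+,1\}}.$$

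**Lemma 3.1.** *For every $j\in[d]$ and $s\in\{-1,1\}$, there is a $1$-smooth and $(\lambda/2)$-strongly convex function $f_{j,s}$ on $\mathbb R^d$ such that:*

$$\nabla f_{j,s}(x)=\lambda x+s\,(1-\psi(x))\,e_j\qquad\text{for all }x\in\mathcal X\text{ with }j\notin\operatorname{supp}(x). \tag{3}$$

Our problem consists of these $n=2d$ components, with all $L_i=1$. We start at $x_0=0$, which is the minimizer. The *tilted sampler* uses the fixed distribution:

$$p^{(j,s)}=\frac{1+\beta\tau_j}{n},\qquad\beta=\frac{\eta^{1/3}}{16}. \tag{4}$$

## 4. Theory

In this section, we bound the saving of an arbitrary sampler, and show that the tilted sampler attains the bound up to a constant. The proofs for sections 3 and 4 are in Appendix B.

### 4.1. Intermediate lemmas

We compare two trajectories through the quantity:

$$\delta(x,y)=\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|\ \ge\ |S(x)-S(y)|.$$

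The first lemma says that two runs can only see different gradients if their estimators have differed.

**Lemma 4.1.** *Let $(x_k)$ and $(y_k)$ be runs of two samplers with the same step size and initial point, and let $g_k$ and $h_k$ be their gradient estimators. Suppose that, given the joint past, each index has the law prescribed by its sampler. Then:*

$$\sum_{k<T}\mathbb E\,\delta(x_k,y_k)^2\le\frac{\alpha\overline L}2\sum_{k<T}\mathbb E\|g_k-h_k\|^2.$$

The second lemma compares one greedy step with one arbitrary step. The quantity $\chi$ in it limits how far the estimators can separate, and its square is subtracted from the saving.

**Lemma 4.2.** *Let $p$ be admissible at $y$, and let $(i,j)$ be a maximal coupling of $q(x)$ and $p$. Let $g$ and $h$ be the resulting estimators at $x$ and $y$. Define $\chi\ge0$ by $\chi^2=\sigma^2(y,p)-2S(x)S(y)+S(x)^2$. Then:*

$$S(x)^2-\sigma^2(y,p)\le2S(x)\,\delta(x,y)-\chi^2, \tag{5}$$

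$$\mathbb E\|g-h\|^2\le\chi^2+S(x)\,\big(10\,\delta(x,y)+2\chi\big). \tag{6}$$

### 4.2. Main result

**Theorem 4.3.** *In the setting of section 2, the following hold.*

*(i) For $0<\eta\le1$:*

$$\frac{\eta^{2/3}}{160}\le\Gamma(\eta)\le14\,\eta^{2/3}.$$

*(ii) For $0<\eta<2$ and $\xi=\sqrt{\eta/2}$, we have $\Gamma(\eta)\le4\xi/(1+\xi)^2<1$.*

*(iii) For $\eta>2$, we have $\Gamma(\eta)=1$. There is a problem with $n=d=2$, a step size with $\alpha\overline L\le\eta$, and an initial point for which $V_T$ stays bounded under uniform sampling while $V_T(\mathsf G)\to\infty$.*

Part (ii) uses only Lemma 4.1, and gives $O(\sqrt\eta)$ for small $\eta$. Reaching the correct exponent requires charging a sampler for its deviation from the greedy rule, which is the role of Lemma 4.2.

The guarantees for SRG and SRG+ require $\alpha\overline L\le1/24$. In this range, part (ii) shows that no sampler saves as much as 45% of the cost of greedy sampling, on any problem and over any horizon. In terms of the error (2), we have the following.

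**Corollary 4.4.** *Let $0<\eta\le1$. Whenever $\alpha\overline L\le\eta$, every sampler satisfies $\mathcal E_T(\pi)\ge(1-14\eta^{2/3})\,\mathcal E_T(\mathsf G)$. On the problem of section 3, with $T$ and then $d$ large enough, the tilted sampler satisfies:*

$$\mathcal E_T(\mathrm{tilted})\le\left(1-\frac{\eta^{2/3}}{160}\right)\mathcal E_T(\mathsf G).$$

*The last inequality also holds with $\mathsf G$ replaced by SRG or SRG+, run with the same step size, any mixture coefficients, and the exact gradient norms at $x_0$ as the initial table.*

## 5. Extension

So far, the samplers being compared have shared a step size. In this section, each chooses its own. We consider *quadratic problems* $f_i(x)=\frac12x^\top H_ix$ with $H_i\succeq0$. We write $H=\frac1n\sum_iH_i$, and take $L_i=\lambda_{\max}(H_i)$ and $\mu=\lambda_{\min}(H)>0$.

For $\varepsilon\in(0,1)$, let $K_\varepsilon(\pi)$ be the least $k$ for which some constant step size gives $\mathbb E\|x_k\|^2\le\varepsilon\|x_0\|^2$ for all $x_0$. All component gradients vanish at $x^*=0$, so the complexity bound of El Hanchi et al. (2022) for SRG+ has the form $O((n+\overline\kappa)\log(1/\varepsilon))$.

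We call a sampler a *greedy mixture* if:

$$p_k=(1-\theta)\,q(x_k)+\theta v,$$

where $\theta\in[0,1/2]$, and $v$ is a fixed distribution with $v_i\le v_j$ whenever $L_i\le L_j$. This class contains $\mathsf G$. It also contains the versions of SRG and SRG+ with $\theta\le1/2$ in which the table is replaced by the exact gradient norms.

### 5.1. A problem on which the direction of the noise matters

Let $n\ge402$, and set:

$$m=\lfloor(n-2)/4\rfloor,\qquad\rho=m^{-1/2}\le\tfrac1{10},\qquad D=\lceil\log_2n\rceil,\qquad\ell=n-4m-1\in\{1,2,3,4\}.$$

The variable is $x=(y,u)$, where $u$ is a scalar and $y$ is indexed by the words $w$ of length $|w|\le D$ over the alphabet $[m]$. These words form a tree, whose root coordinate we denote by $z=y_\varnothing$. Given $0<\mu\le1/n$, we use three kinds of components.

- There are $4m$ *tree components*, indexed by $a\in[m]$ and $s=(s_1,s_2)\in\{-1,1\}^2$. With $s(\varnothing)=s_1$ and $s(w)=s_2$ for all other words, they are:
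$$f_{a,s}(x)=\frac12\sum_{|w|<D}\big(y_{wa}+\rho\,s(w)\,y_w\big)^2.$$
- There is one *root component*, $f_0(x)=\frac12z^2$.
- There are $\ell$ *ridge components*, each equal to $\frac1{2\ell}\big(34\|y\|^2+n\mu u^2\big)$.

Informally, at large step sizes the noise grows as it travels down the tree, and dies out at the leaves. Greedy sampling attends to the large gradients at deep levels and neglects $f_0$. The resulting importance weights send large noise back to the root, where the cycle starts again.

To break the cycle, we discount noise according to its depth. Define:

$$\|y\|_*=\sum_w\rho^{|w|}|y_w|.$$

With probability $1/2$, the *discounted sampler* draws a ridge component uniformly. Otherwise, it draws one of the other components with probability proportional to $\|\nabla f_i(x_k)\|_*$, or uniformly if all of these vanish. Like a greedy mixture, it is an idealized sampler that uses all the current gradients.

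### 5.2. Analysis

The proofs for this section are in Appendix C. The first two statements concern the problem of section 5.1.

**Lemma 5.1.** *With $\alpha=n/170$, the discounted sampler satisfies, for all $x_0$ and $k$:*

$$\mathbb E\|x_k\|^2\le\max\left\{(D+1)\,m^D\,0.9^k,\ (1-\alpha\mu)^k\right\}\|x_0\|^2.$$

**Lemma 5.2.** *There is a universal constant $C_0$ such that, for all $\alpha\ge C_0$, every greedy mixture started at $x_0=e_\varnothing$ satisfies $\mathbb E\|x_k\|^2\ge(1+\alpha/n)^k$ for all $k$.*

**Theorem 5.3.** *There are universal constants $c,C>0$ such that the following hold for all $\varepsilon\in(0,1)$.*

*(i) On every quadratic problem with $\overline\kappa\ge4n$, every sampler has $K_\varepsilon\ge\frac{\overline\kappa}{8n}\log\frac1\varepsilon$, and every greedy mixture has $K_\varepsilon\le\lceil2\overline\kappa\log\frac1\varepsilon\rceil$.*

*(ii) For every $n\ge402$ and $\overline\kappa\ge4n$, there is a quadratic problem with these parameters on which the discounted sampler has:*

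$$K_\varepsilon\le C\left(\log^2n+\frac{\overline\kappa}n\log\frac1\varepsilon\right),$$

*while every greedy mixture and every fixed distribution has $K_\varepsilon\ge c\,\overline\kappa\log\frac1\varepsilon$.*

Here a fixed distribution depends on neither the iteration nor the initial point. As $\varepsilon\to0$, the largest speedup over greedy sampling on problems with $\overline\kappa\ge4n$ is therefore $\Theta(n)$. This conditioning assumption is part of the $\Theta(n)$ claim, and narrows the informal statements in the abstract and the introduction.

Our value of $C_0$ is about $10^{20}$, so the separation is asymptotic in $n$. The lower bound $c\,\overline\kappa\log(1/\varepsilon)$ also holds for SRG and SRG+ themselves at the step sizes allowed by their theory, by inequality (11) below. We do not analyze their stale tables at larger step sizes.

## 6. Related work

Three lines of work are relevant. The first chooses distributions by minimizing a one-step bound. It includes fixed distributions (Needell et al., 2014; Zhao & Zhang, 2015) and approximations of the greedy one (Papa et al., 2015; Stich et al., 2017; El Hanchi et al., 2022). The last of these papers is the closest to ours and is the source of our question. It uses a maximal coupling to save gradient evaluations, whereas we use one to compare trajectories. Sampling by a non-Euclidean gradient norm appears in optimal subsampling for statistical estimation (Wang et al., 2018).

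The second line bounds the cumulative variance through online learning (Salehi et al., 2017; Borsos et al., 2018; El Hanchi & Stephens, 2020). Its comparators are evaluated along the learner's trajectory. Ours generate their own trajectories, as in the policy regret of Arora et al. (2012). We are not aware of earlier upper or lower bounds on $\Gamma$.

The third line studies the mean-square stability of SGD on quadratics (Ma & Ying, 2021; Mulayoff & Michaeli, 2024). Our argument for fixed distributions follows Mulayoff & Michaeli in testing the second-moment operator on a rank-one matrix. Greedy mixtures have nonlinear dynamics and need a different argument.

We use two further known tools. Lemma 4.1 adapts the co-coercivity argument for coupled runs of SGD (see, e.g., Dieuleveut et al., 2020). Lemma 3.1 rests on smooth convex interpolation (Taylor et al., 2017; Azagra & Mudarra, 2017).

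## 7. Conclusion

We showed that, at a common constant step size with $\alpha\overline L\le1$, the largest saving of non-greedy over greedy importance sampling is a fraction $\Theta((\alpha\overline L)^{2/3})$. For such step sizes, the greedy distribution is a nearly optimal target. Unbounded gains are impossible at any fixed $\alpha\overline L<2$ and possible above $2$. On ill-conditioned quadratics, the gain from a tuned step size reaches the optimal order $n$.

Our example for the exponent $2/3$ uses a horizon of order $1/(\alpha\mu)$ and a much larger dimension. We do not know whether this exponent persists as $T\to\infty$ on a fixed problem. It is also open whether the factor $n$ can be obtained with one gradient evaluation per iteration.

# Supplementary material

## A. Preliminaries

When bounding the cost or error of an arbitrary sampler from below, we condition on its seed. Each iterate then takes finitely many values, so all expectations are finite.

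**Lemma A.1.** *For all $x,y$, we have $\delta(x,y)^2\le\overline L\,\langle\nabla F(x)-\nabla F(y),x-y\rangle$.*

*Proof.* Co-coercivity (Nesterov, 2004, Theorem 2.1.5) gives:

$$\|\nabla f_i(x)-\nabla f_i(y)\|\le\sqrt{L_i}\,\langle\nabla f_i(x)-\nabla f_i(y),x-y\rangle^{1/2}.$$

Average over $i$ and apply the Cauchy–Schwarz inequality. □

**Lemma A.2.** *Let $X\subseteq\mathbb R^d$ be nonempty, and let $h:X\to\mathbb R$ and $g:X\to\mathbb R^d$ be continuous. Suppose that for all $x,y\in X$:*

$$h(x)-h(y)-\langle g(y),x-y\rangle\ge\frac1{2M}\|g(x)-g(y)\|^2.$$

*Then some convex $M$-smooth function on $\mathbb R^d$ has value $h$ and gradient $g$ on $X$.*

*Proof.* For finite $X$, this is the convex case of the interpolation theorem of Taylor et al. (2017, Theorem 4). In general, apply that theorem to nonempty finite sets that increase to a dense subset of $X$. The interpolants have $M$-Lipschitz gradients, and share their value and gradient at one point. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly together with its gradients. The limit is convex and $M$-smooth. It matches $(h,g)$ on the dense subset, and hence on $X$ by continuity. □

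## B. Analysis at a common step size

**Proof of Lemma 3.1.** Let $x,y\in\mathcal X$. Each coordinate that belongs to exactly one of the two supports contributes at least $\eta^2/16$ to $\|x-y\|^2$. Therefore $|\phi(x)-\phi(y)|\le16\|x-y\|^2/\eta^2$. Since $|\Psi(t)-\Psi(t')|^2\le\eta|t-t'|/256$, we get:

$$|\psi(x)-\psi(y)|^2\le\frac{\|x-y\|^2}{16\eta T}=\frac\lambda4\|x-y\|^2.$$

On $X=\{x\in\mathcal X:j\notin\operatorname{supp}(x)\}$, set $h(x)=\frac\lambda4\|x\|^2$ and $g(x)=\frac\lambda2x+s(1-\psi(x))e_j$. For $x,y\in X$, the vector $x-y$ is orthogonal to $e_j$, so:

$$h(x)-h(y)-\langle g(y),x-y\rangle=\frac\lambda4\|x-y\|^2,\qquad\|g(x)-g(y)\|^2\le\frac{\lambda(1+\lambda)}4\|x-y\|^2.$$

Lemma A.2 applies with $M=(1+\lambda)/2$. Adding $\frac\lambda4\|x\|^2$ to the interpolant gives a function that satisfies (3), is $(\lambda/2)$-strongly convex, and has smoothness constant at most $\frac12+\lambda\le1$. □

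**Proof of Lemma 4.1.** Both estimators are unbiased given the joint past, so:

$$\mathbb E\|x_{k+1}-y_{k+1}\|^2=\mathbb E\|x_k-y_k\|^2-2\alpha\,\mathbb E\langle\nabla F(x_k)-\nabla F(y_k),x_k-y_k\rangle+\alpha^2\,\mathbb E\|g_k-h_k\|^2.$$

Sum over $k<T$, use $x_0=y_0$ and $\mathbb E\|x_T-y_T\|^2\ge0$, and apply Lemma A.1. □

**Proof of Lemma 4.2.** Write $A=S(x)$, $q=q(x)$, $a_l=\nabla f_l(x)/n$ and $b_l=\nabla f_l(y)/n$. Then $\delta:=\delta(x,y)=\sum_l\|a_l-b_l\|$ and $\|a_l\|=Aq^l$. Choose unit vectors with $a_l=\|a_l\|u_l$ and $b_l=\|b_l\|\tilde u_l$. Let $\omega_l=\|b_l\|/p^l$, with $\omega_l=0$ if $p^l=0$. In this notation:

$$g=Au_i,\qquad h=\omega_j\tilde u_j,\qquad\chi^2=\sum_lp^l(A-\omega_l)^2.$$

The definition of $\chi$ gives $A^2-\sigma^2(y,p)=2A(A-S(y))-\chi^2$, which proves (5).

For (6), we start from the identity:

$$\|g-h\|^2=(A-\omega_j)^2+A\,\omega_j\|u_i-\tilde u_j\|^2.$$

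The first term has expectation $\chi^2$. For the second, recall that a maximal coupling has $\mathbb P(i=j=l)=\min\{p^l,q^l\}$ and $\mathbb P(j=l,\ i\ne l)=(p^l-q^l)_+$.

The triangle inequality gives $\|b_l\|\,\|u_l-\tilde u_l\|\le2\|a_l-b_l\|$. As $\|u_l-\tilde u_l\|\le2$:

$$\mathbb E\big[\omega_j\|u_i-\tilde u_j\|^2;\ i=j\big]\le\sum_l\|b_l\|\,\|u_l-\tilde u_l\|^2\le4\delta.$$

If $p^l>q^l$, then $\omega_l\le A+\|a_l-b_l\|/p^l$. Hence:

$$\begin{aligned}\mathbb E\big[\omega_j\|u_i-\tilde u_j\|^2;\ i\ne j\big]&\le4\sum_l(p^l-q^l)_+\,\omega_l\le4\delta+2A\sum_l|p^l-q^l|\\&=4\delta+2\sum_l\big|Ap^l-\|a_l\|\big|\\&\le6\delta+2\sum_lp^l|A-\omega_l|\le6\delta+2\chi.\end{aligned}$$

Adding the two bounds proves (6). □

**Proof of Theorem 4.3.**

*Upper bound in (i).* Let $(x_k)$ be the greedy run and $(y_k)$ a run of $\pi$. Couple their indices maximally at every step, and let $\chi_k$ be as in Lemma 4.2. Define the saving $\Gamma_\pi=1-V_T(\pi)/V_T(\mathsf G)$, and nonnegative numbers $\bar\delta,\bar\chi$ by:

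$$\bar\delta^2=\frac{\sum_{k<T}\mathbb E\,\delta(x_k,y_k)^2}{V_T(\mathsf G)},\qquad\bar\chi^2=\frac{\sum_{k<T}\mathbb E\,\chi_k^2}{V_T(\mathsf G)}.$$

We have $V_T(\mathsf G)=\sum_{k<T}\mathbb E\,S(x_k)^2$. Summing (5) and (6), and using the Cauchy–Schwarz inequality and Lemma 4.1, gives:

$$\Gamma_\pi\le2\bar\delta-\bar\chi^2,\qquad\bar\delta^2\le\frac\eta2\big(\bar\chi^2+10\bar\delta+2\bar\chi\big).$$

We may assume that $\Gamma_\pi>0$, so that $\bar\chi^2\le2\bar\delta$. Then $\bar\delta^2\le6\eta\bar\delta+\eta\bar\chi$, which implies $\bar\delta\le6\eta+\sqrt{\eta\bar\chi}$. For $\eta\le1$, we conclude that:

$$\Gamma_\pi\le12\eta+\max_{t\ge0}\big(2\sqrt{\eta t}-t^2\big)=12\eta+3(\eta/4)^{2/3}\le14\,\eta^{2/3}.$$

*Part (ii).* For the same two runs, $S(x_k)\le\sigma^2(y_k,p_k)^{1/2}+\delta(x_k,y_k)$. Minkowski's inequality, used before and after Lemma 4.1, gives:

$$\sqrt{V_T(\mathsf G)}-\sqrt{V_T(\pi)}\le\Big(\sum_{k<T}\mathbb E\,\delta(x_k,y_k)^2\Big)^{1/2}\le\xi\Big(\sqrt{V_T(\mathsf G)}+\sqrt{V_T(\pi)}\Big).$$

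Thus $V_T(\pi)/V_T(\mathsf G)\ge(1-\xi)^2/(1+\xi)^2$, which is the claim.

*Lower bound in (i).* We use the problem of section 3. We first let $d\to\infty$ with $\eta$ and $T$ fixed, and write $o(1)$ for terms that vanish uniformly over histories. By (3) at the origin and smoothness, $\|\nabla f_{j,s}(x)\|\le1+\|x\|$ everywhere.

Call a run *fresh up to time $k$* if the drawn coordinates $j_0,\dots,j_{k-1}$ are distinct. Consider such a run with $k\le T$, and suppose that every importance weight $\omega=1/(np^i)$ used so far lies in $[3/4,4/3]$. By (3) and induction, each step multiplies the existing entries by $1-\omega/(4T)$, and creates one entry of size $\eta\omega(1-\psi)$. Since $0\le\psi\le1/16$, the nonzero entries of $x_k$ have absolute values between:

$$\eta\cdot\frac34\cdot\frac{15}{16}\cdot\Big(1-\frac1{3T}\Big)^T>\frac\eta4\qquad\text{and}\qquad\frac{4\eta}3.$$

So $x_k\in\mathcal X$, $\phi(x_k)=\sum_{t<k}\tau_{j_t}$, and $\|x_k\|\le\frac43\eta\sqrt T$. All components with an unused coordinate have the same gradient norm $\nu_k$, and:

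$$(1-\psi(x_k))^2\le\nu_k^2\le(1-\psi(x_k))^2+1/T.$$

There are at most $2T$ other components, and their gradient norms are bounded independently of $d$. Hence $S(x_k)=\nu_k+o(1)$, and greedy sampling gives each component with an unused coordinate probability $(1+o(1))/n$. The tilted sampler has weights in $[16/17,16/15]$, and $\sigma^2(x_k,p)=\nu_k^2/(1-\beta^2)+o(1)$. For large $d$, the assumption on the weights therefore propagates along fresh runs of both samplers.

It follows that both runs are fresh up to time $T$ with probability $1-o(1)$. The types $(\tau_{j_k})_{k<T}$ converge in law to independent signs, with mean $0$ under greedy sampling and mean $\beta$ under tilted sampling. Runs that are not fresh contribute a nonnegative amount to $V_T(\mathsf G)$. They contribute $o(1)$ to the tilted cost, because every tilted run satisfies $1+\|x_k\|\le3^k$.

Let $Z_k^b$ be a sum of $k$ independent signs with mean $b$, and define:

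$$I_T(b)=\frac1T\sum_{k<T}\mathbb E\big(1-\Psi(Z_k^b/T)\big)^2.$$

We have shown that:

$$\liminf_{d\to\infty}\frac{V_T(\mathsf G)}T\ge I_T(0),\qquad\limsup_{d\to\infty}\frac{V_T(\mathrm{tilted})}T\le\frac{I_T(\beta)+1/T}{1-\beta^2}. \tag{7}$$

Now let $T\to\infty$. Since $\operatorname{Var}Z_k^b\le T$, we have $\mathbb E|\Psi(Z_k^b/T)-\Psi(bk/T)|\le T^{-1/4}$. Therefore $I_T(0)\to1$, and:

$$I_T(\beta)\to\int_0^1(1-\Psi(\beta t))^2\,dt\le1-\int_0^1\Psi(\beta t)\,dt=1-\frac{\sqrt{\eta\beta}}{24}.$$

With $\beta$ as in (4), the limiting ratio of the two costs is at most:

$$\frac{1-\eta^{2/3}/96}{1-\eta^{2/3}/256}<1-\frac{\eta^{2/3}}{160}.$$

*Part (iii).* Choose $b>2$ and $\nu\in(0,1)$ with $b+\nu\le\eta$. Let $\alpha=1$, $x=(z,u)$, and:

$$f_1(x)=\frac\nu2z^2+b\,(|z|-1)_+^2,\qquad f_2(x)=\frac\nu2u^2.$$

Then $\overline L=b+\nu$ and $\mu=\nu/2$. Start at $(1,u_0)$, with $u_0$ so large that $\nu(1+u_0)/2-1>b/(b-2)$.

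Under uniform sampling, every step multiplies a random coordinate by $1-\nu$. The second moments decay geometrically, so $V_T$ is bounded.

Under greedy sampling, the first index is $1$ with positive probability. That step has length $S(x_0)=\nu(1+u_0)/2$, so $|z_1|>b/(b-2)$. Condition on this event. By unbiasedness and Jensen's inequality, for $k\ge1$:

$$\mathbb E|z_{k+1}|\ge\mathbb E\left|z_k-\tfrac12\partial_zf_1(x_k)\right|\ge(b-1)\,\mathbb E|z_k|-b.$$

Thus $\mathbb E|z_k|-b/(b-2)$ is positive and grows by a factor of at least $b-1>1$ per step. Since $S(x_k)\ge\nu|z_k|/2$, we get $V_T(\mathsf G)\to\infty$. □

**Proof of Corollary 4.4.** The statements about $\mathsf G$ follow from (2) and the proof above, since the problem of section 3 has $x_0=x^*$.

On that problem all $L_i$ are equal, so SRG+ coincides with SRG. SRG samples from a mixture of the uniform distribution and its normalized table, and can only overwrite the entry of the index that it has just drawn. The exact initial table has all entries equal to $1$. On a fresh run, at most $T$ entries change, and each stays in $[0,2]$. Every component with an unused coordinate therefore has probability $(1+o(1))/n$. This fact and $\sigma^2(x,p)\ge S(x)^2$ are all that the first inequality in (7) requires. □

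## C. Analysis with tuned step sizes

We first record some properties of the problem of section 5.1. For a tree component $i=(a,s)$, let $r_i$ be its residual, with entries $y_{wa}+\rho s(w)y_w$ for $|w|<D$ and zero at the leaves. Then:

$$\nabla f_i(x)=A_ar_i+\rho J_sr_i,$$

where $A_a$ moves the entry at $w$ to $wa$, and $J_s$ multiplies the entry at $w$ by $s(w)$.

Define the norm $N(y)^2=\sum_w4^{-|w|}y_w^2$, with inner product $\langle\cdot,\cdot\rangle_N$. On residuals, $A_a$ preserves $\|\cdot\|$, halves $N$, and multiplies $\|\cdot\|_*$ by $\rho$. Since $\rho\le1/10$:

$$0.9\|r_i\|\le\|\nabla f_i\|\le1.1\|r_i\|,\qquad0.4N(r_i)\le N(\nabla f_i)\le0.6N(r_i),\qquad\|\nabla f_i\|_*\le2\rho\|r_i\|_*. \tag{8}$$

The cross terms cancel when we sum over signs, so $nH$ is diagonal. Its entries are $39$ at the root, $38$ at the leaves, $42$ at the other words, and $n\mu\le1$ at $u$. In particular, $\lambda_{\min}(H)=\mu$.

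The tree components differ only by relabeling letters and changing the signs of levels. They therefore share one smoothness constant, which lies in $[1,1.21]$. Hence $1\le\overline L\le1.3$, and $\overline L$ does not depend on $\mu$. Throughout this appendix, $\gamma=\alpha/n$.

**Proof of Lemma 5.1.** For each $s$:

$$\sum_a\|r_{a,s}\|_*\le(\rho^{-1}+m\rho)\|y\|_*=2\|y\|_*/\rho.$$

By (8), the sum of $\|\nabla f_i\|_*$ over the tree and root components is at most $17\|y\|_*$. With $\gamma=1/170$, a step along one of these components has $\|\cdot\|_*$-length at most $34\gamma\|y\|_*=0.2\|y\|_*$. A ridge step multiplies $y$ by $1-68\gamma=0.6$. So each iteration multiplies $\mathbb E\|y\|_*^2$ by at most $(1.2^2+0.6^2)/2=0.9$.

Since $\sum_w\rho^{2|w|}=D+1$, we have $\rho^D\|y\|\le\|y\|_*\le\sqrt{D+1}\,\|y\|$. This gives the first term in the maximum. Finally, each iteration multiplies $\mathbb Eu^2$ by $\frac12(1+(1-2\alpha\mu)^2)\le1-\alpha\mu$. □

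**Proof of Lemma 5.2.** Let $\Lambda=2\cdot10^6$ and $C_0=3\cdot10^7\Lambda^2$. We use the function:

$$W(x)=|z|^{3/2}N(y)^{1/2}.$$

It satisfies $W(x)\le\|x\|^2$ and $W(e_\varnothing)=1$. It is therefore enough to prove that one step from any $x$ gives $\mathbb EW(x')\ge(1+\gamma)W(x)$. This is trivial if $z=0$, so assume that $z\ne0$ and write $N=N(y)\ge|z|$. Indices with $p^i=0$ have zero gradient, and we omit them.

*Step 1: a bound for one index.* Let $\Delta_i$ be the $y$-part of $\gamma\nabla f_i(x)/p^i$, and define:

$$\zeta_i=\frac{(\Delta_i)_\varnothing}z,\qquad t_i=\frac{|\langle y,\Delta_i\rangle_N|}{N^2},\qquad b_i=\frac{N(\Delta_i)}N,\qquad c_i=\frac{\min\{b_i^2,1\}}6.$$

Drawing $i$ multiplies $W$ by $Z_iR_i$, where $Z_i=|1-\zeta_i|^{3/2}$ and $R_i=(N(y-\Delta_i)/N)^{1/2}$. By convexity, $Z_i\ge1-\frac32\zeta_i$. Using $t^{1/4}\ge t$ on $[0,1]$, and then concavity with $2^{1/4}>7/6$:

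$$R_i\ge(1+b_i^2-2t_i)_+^{1/4}\ge(1+b_i^2)^{1/4}-2t_i\ge1+c_i-2t_i.$$

For $U,V\ge0$ and $c\in[0,1/6]$, we have:

$$(1-U)_+(1+c-V)_+\ge1+c-V-\tfrac76U. \tag{9}$$

Since $Z_i,R_i\ge0$, it follows that $Z_iR_i\ge1+c_i-2t_i-2|\zeta_i|$.

*Step 2: the terms $t_i$.* Let $y^{(a)}$ have entries $y_{wa}$ for $|w|<D$, so that $\sum_aN(y^{(a)})^2\le4N^2$. For a tree component:

$$|\langle y,\nabla f_{a,s}\rangle_N|\le\big(\tfrac14N(y^{(a)})+\rho N\big)N(r_{a,s})\le2N(y^{(a)})^2+2\rho^2N^2.$$

These terms sum to at most $40N^2$. The root and ridge components contribute at most $35N^2$. Hence $\sum_ip^it_i\le75\gamma$.

*Step 3: the terms $\zeta_i$.* The sum of $p^i|\zeta_i|$ over the root and ridge components is $35\gamma$. For a tree component:

$$p^i\zeta_i=\gamma\big(\rho s_1y_a/z+\rho^2\big).$$

If $|y_a|\le3\rho|z|$, then $p^i|\zeta_i|\le4\gamma\rho^2$, and we use the bound of Step 1.

If $|y_a|>3\rho|z|$, we pair the two components that differ only in $s_1$, and denote them by $+$ and $-$. Their residuals differ only in the root entry, and the absolute values of these entries are nonzero and within a factor of $2$. The distribution $v$ gives both the same mass. By (8), $p^\pm$ are within a factor of $3$, $b_\pm$ within a factor of $9$, and $c_\pm$ within a factor of $81$.

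Let $P=p^++p^-\le4\min_\pm p^\pm$. Since $p^+\zeta_++p^-\zeta_-=2\gamma\rho^2$, inequality (9) gives:

$$\begin{aligned}\sum_\pm p^\pm Z_\pm R_\pm&\ge P\,\big(1-3\gamma\rho^2/P\big)_+\big(1+\min_\pm c_\pm-2\max_\pm t_\pm\big)_+\\&\ge\sum_\pm p^\pm\Big(1+\frac{c_\pm}{81}-8t_\pm\Big)-4\gamma\rho^2.\end{aligned}$$

We now sum over all indices. The terms $t_i$ cost at most $8\cdot75\gamma=600\gamma$. The terms $\zeta_i$ cost at most $70\gamma+4m\cdot8\gamma\rho^2=102\gamma$. Keeping the exact contribution of the root component when it increases $W$, we obtain:

$$\frac{\mathbb EW(x')}{W(x)}\ge1-702\gamma+p^0(Z_0R_0-1)_++\frac1{81}\sum_{i\text{ tree}}p^ic_i. \tag{10}$$

It remains to show that one of the last two terms is at least $703\gamma$. Let $G=\sum_i\|\nabla f_i(x)\|$, and note that $\gamma\ge2\Lambda/n$.

*Step 4: the case $\gamma G\ge2\Lambda|z|$.* The root component has smoothness constant $1$, so $v$ gives it no more mass than any tree component. Thus $\theta v_0\le1/(8m)\le1/n$, and:

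$$p^0\le\frac{|z|}G+\frac1n\le\frac\gamma\Lambda.$$

So $\zeta_0=\gamma/p^0\ge\Lambda$. This step increases $|z|$ and changes nothing else, so $R_0\ge1$. Therefore:

$$p^0(Z_0R_0-1)\ge\gamma\,\frac{(\zeta_0-1)^{3/2}-1}{\zeta_0}\ge\frac{\gamma\sqrt\Lambda}2>703\gamma.$$

*Step 5: the case $\gamma G<2\Lambda|z|$.* Since $p^i\ge\|\nabla f_i(x)\|/(2G)$, every index has $b_i\le2\gamma G/|z|\le4\Lambda$. Hence $c_i\ge b_i^2/(96\Lambda^2)$.

We also have $38\|y\|\le\|nHx\|\le G<n|z|$. As $2^D\ge n$, the leaf part of $y$ has $N$-norm at most $N/38$. The remaining part $y^\circ$ therefore has $N(y^\circ)\ge0.9N$.

Now $r_{a,s}-r_{a,-s}=2\rho J_sy^\circ$, so $N(r_{a,s})+N(r_{a,-s})\ge1.8\rho N$. By (8):

$$\sum_{i\text{ tree}}p^ib_i=\frac\gamma N\sum_{i\text{ tree}}N(\nabla f_i)\ge0.4\cdot3.6\,\gamma m\rho\ge\gamma\sqrt m.$$

The Cauchy–Schwarz inequality gives $\sum_{i\text{ tree}}p^ib_i^2\ge\gamma^2m\ge\gamma\alpha/5$. The last term of (10) is thus at least $\gamma\alpha/(38880\Lambda^2)$, which exceeds $703\gamma$ when $\alpha\ge C_0$. □

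**Proof of Theorem 5.3.**

*Part (i).* Under any sampler, $\mathbb Ex_k=(I-\alpha H)^kx_0$. Suppose that $\mathbb E\|x_k\|^2\le\varepsilon\|x_0\|^2$ for all $x_0$. Jensen's inequality, applied with $x_0$ a top eigenvector of $H$, forces $\alpha<2/\lambda_{\max}(H)\le2n/\overline L$. Since $\overline\kappa\ge4n$, this gives $\alpha\mu<1/2$. A bottom eigenvector then gives $\varepsilon\ge(1-\alpha\mu)^{2k}\ge e^{-4\alpha\mu k}$, that is:

$$k\ge\frac{\log(1/\varepsilon)}{4\alpha\mu}. \tag{11}$$

Together with $\alpha<2n/\overline L$, this proves the lower bound.

For a greedy mixture, Lemma A.1 with $y=0$ gives $\sigma^2(x,p)\le2S(x)^2\le2\overline L\,x^\top Hx$. With $\alpha=1/(2\overline L)$, each step multiplies $\mathbb E\|x_k\|^2$ by at most $1-1/(2\overline\kappa)$. This proves the upper bound.

*Part (ii).* Take the problem of section 5.1 with $\mu=\overline L/\overline\kappa\le1/n$. The bound for the discounted sampler follows from Lemma 5.1, since $\log((D+1)m^D)=O(\log^2n)$. By Lemma 5.2, a greedy mixture can only reach accuracy $\varepsilon$ with $\alpha<C_0$, and (11) gives the claimed lower bound.

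Finally, let $p$ be a fixed distribution. It has full support by admissibility. The matrix $\mathbb E[x_kx_k^\top]$ evolves by the map:

$$\mathcal T(X)=\sum_ip^iM_iXM_i,\qquad M_i=I-\gamma H_i/p^i.$$

This map is self-adjoint on symmetric matrices for the Frobenius inner product. If accuracy $\varepsilon<1$ is reached at time $k$ from every initial point, then $\operatorname{tr}\mathcal T^{jk}(X)\le\varepsilon^j\operatorname{tr}X$ for all $X\succeq0$ and $j\ge1$. Such matrices span the space, so every eigenvalue of $\mathcal T$ is less than $1$.

Some tree component $i=(a,s)$ has $p^i\le1/(4m)$. Let $e$ be the basis vector of a leaf whose last letter is $a$. Then $e^\top H_ie=1$ and $e^\top(nH)e=38$, so:

$$1>\langle ee^\top,\mathcal T(ee^\top)\rangle=\sum_jp^j\Big(1-\frac{\gamma\,e^\top H_je}{p^j}\Big)^2\ge1-76\gamma+4m\gamma^2.$$

Thus $\alpha<19n/m\le95$, and (11) completes the proof. □
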